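\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\xS}{\mathcal{S}}
\newcommand{\xC}{\mathcal{C}}
\newcommand{\lp}{\mathrm{lp}}

\title{\bf A short proof that rank estimators in robust regression\\
are computable in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank estimator minimizes a weighted sum of sorted regression residuals.
\v{C}ern\'y, Rada, Antoch and Hlad\'{\i}k proved that for nondecreasing weights
(the class \textsf{CCC}) an exact minimizer can be found, or unboundedness
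detected, in polynomial time. We derive their theorem from the fact that, of two
lines which meet, the one with the larger slope is higher to the right of the
meeting point and lower to the left. The algorithm is a single linear program,
known from ordered optimization. Our proof of its correctness uses no
rearrangement inequality, integrality theorem, duality or summation by parts.
For their general class (\textsf{GEN}) we show that inserting the observations
one at a time lists all cells within the time and space bounds of their
enumeration algorithm. The only result we quote is the polynomial solvability
of explicitly given linear programs.
\end{abstract}

\section{Introduction and statistical background}

\subsection{Linear regression and rank estimators}

In the linear model $y=X\beta^*+\varepsilon$, the unknown $\beta^*\in\RR^p$ is
to be estimated from data $X\in\QQ^{n\times p}$ and $y\in\QQ^n$. Write $x_i\T$
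for the rows of $X$. A candidate $\beta$ has residuals
\[
r_i^\beta:=y_i-x_i\T\beta,\qquad i=1,\dots,n,
\]
whose sorted values are denoted by $r^\beta_{(1)}\le\dots\le r^\beta_{(n)}$.
A \emph{rank estimator} \cite{Jaeckel} limits the influence of outlying
responses by weighting each residual according to its position in this list.
We are concerned with computing it exactly. To \emph{minimize} a function will
mean to return an exact minimizer or to report correctly that the function is
unbounded from below.

\subsection{Two classes of objective functions}

Both classes come from \v{C}ern\'y, Rada, Antoch and Hlad\'{\i}k \cite{CRAH},
whose paper we cite with the numbering of its arXiv version.

\begin{definition}
The class \textsf{CCC} consists of the functions
\begin{equation}\label{eq:ccc}
F(\beta)=\sum_{j=1}^n\alpha_j r^\beta_{(j)},\qquad\text{where }
\alpha_1\le\dots\le\alpha_n .
\end{equation}
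The input is the rational triple $(X,y,\alpha)$, and $L$ is its bitsize.
\end{definition}

For example, the Wilcoxon estimator has $\alpha_j$ proportional to $2j-n-1$.
We assume nothing about the signs or the sum of the weights, the rank of $X$,
or repeated observations.

Let $\xS_k$ be the set of permutations of $\{1,\dots,k\}$. For $\pi\in\xS_n$ put
$C^\pi:=\{\beta\mid r^\beta_{\pi(1)}\le\dots\le r^\beta_{\pi(n)}\}$. A
full-dimensional $C^\pi$ is a \emph{cell}, and $\xC$ is the set of
permutations that give cells.

\begin{definition}
The class \textsf{GEN} consists of the functions
\begin{equation}\label{eq:gen}
F(\beta)=\min\Big\{\sum_{i=1}^n a_i^\pi r_i^\beta\ \Big|\
\pi\in\xC,\ \beta\in C^\pi\Big\},
\end{equation}
where the rows of $(X,y)$ are pairwise distinct. The input is $(X,y)$. The
vectors $a^\pi\in\QQ^n$ have polynomially bounded bitsize and are supplied by an
oracle.
\end{definition}

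\begin{remark}
In \cite{CRAH}, $F$ is prescribed inside the cells and extended by lower
semicontinuity, in the sense that a boundary point inherits the lowest value
from the cells containing it. This gives \eqref{eq:ccc} and \eqref{eq:gen};
compare formulas (18) and (7) there.
\end{remark}

\subsection{The one quoted result}

\begin{theorem}[{Khachiyan \cite{Khachiyan}; see \cite[Chapter 13]{Schrijver}}]
\label{thm:lp}
Given rational $A,b,c$ explicitly, one can, in time polynomial in their bitsize,
find an optimal solution of $\min\{c\T z\mid Az\ge b\}$, or determine that the
program is infeasible, or determine that it is unbounded.
\end{theorem}

Every proof for \textsf{CCC} must use or reprove this. Indeed, for
$\alpha=(0,\dots,0,1)$ the function $F$ takes a nonpositive value if and only if
the arbitrary system $X\beta\ge y$ is solvable \cite[Proposition 1]{Walks}. The
difficulty specific to rank estimators is that the obvious linear program has
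$n!$ constraints, and Theorem~\ref{thm:lp} does not help with that.

\subsection{Plan of the paper}

\begin{itemize}
\item \textbf{Section \ref{sec:ccc}: \textsf{CCC} in polynomial time for
arbitrary $p$.} This is the main theorem, \cite[Theorem 4.8]{CRAH}. Its whole
proof consists of Lemma~\ref{lem:lines} and the paragraph proving
Theorem~\ref{thm:ccc}.
\item \textbf{Section \ref{sec:gen}: \textsf{GEN} in polynomial time for
$p=O(1)$.} Independently of Section~\ref{sec:ccc}, we reprove the other two
theorems of that paper, \cite[Theorems 3.3 and 3.8]{CRAH}, with a simpler
algorithm.
\end{itemize}

\section{The continuous and convex case (\textsf{CCC})}\label{sec:ccc}

\subsection{Sliding lines}

The following identity is known \cite{BPE,CG}. Its earlier proofs are discussed
in Section~\ref{sec:compare}.

\begin{lemma}\label{lem:lines}
Let $\alpha_1\le\dots\le\alpha_n$ and $r\in\RR^n$. Then
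\begin{equation}\label{eq:id}
\sum_{j=1}^n\alpha_jr_{(j)}
=\min_{u,v\in\RR^n}\Big\{\sum_{i=1}^n u_i+\sum_{j=1}^n v_j\ \Big|\
u_i+v_j\ge\alpha_jr_i\ \text{ for all } i,j\Big\},
\end{equation}
and the minimum is attained.
\end{lemma}

\begin{proof}
Renumber the pairs $(r_i,u_i)$ so that $r_1\le\dots\le r_n$. Adding the $n$
constraints with $i=j$ shows that the objective is at least the left-hand side.
So it suffices to find a feasible point at which these $n$ constraints are
equalities.

In terms of the lines $\ell_j(t):=\alpha_jt-v_j$, the constraints read
$u_i\ge\ell_j(r_i)$. Take $v_1=0$ and choose $v_2,\dots,v_n$ in turn so that
\emph{$\ell_{j+1}$ meets $\ell_j$ at $t=r_j$}. As $\alpha_{j+1}\ge\alpha_j$, we
have $\ell_{j+1}(t)\ge\ell_j(t)$ for $t\ge r_j$ and $\ell_{j+1}(t)\le\ell_j(t)$
for $t\le r_j$. Hence, for each $i$,
\[
\ell_1(r_i)\le\dots\le\ell_i(r_i)\ge\dots\ge\ell_n(r_i),
\]
and $u_i:=\ell_i(r_i)$ gives the required point.
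\end{proof}

\subsection{The polynomial algorithm}

The algorithm solves the linear program
\begin{equation}\label{eq:lp}
\min_{\beta\in\RR^p,\ u,v\in\RR^n}\ \sum_{i=1}^n u_i+\sum_{j=1}^n v_j
\quad\text{subject to}\quad
u_i+v_j\ge\alpha_j(y_i-x_i\T\beta)\ \text{ for all } i,j,
\end{equation}
and returns either the $\beta$-part of an optimal solution or the answer
``unbounded''.

\begin{theorem}[Main theorem]\label{thm:ccc}
This algorithm minimizes every function in \textsf{CCC} in time polynomial
in $L$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lines}, for each fixed $\beta$ the minimum of \eqref{eq:lp}
over $u,v$ exists and equals $F(\beta)$. So \eqref{eq:lp} is feasible, it is
unbounded exactly when $F$ is unbounded from below, and the $\beta$-part of any
optimal solution minimizes $F$. The program has $p+2n$ variables and $n^2$
constraints, and each coefficient is $0$, $1$ or a product of two input numbers.
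Its bitsize is therefore polynomial in $L$, and Theorem~\ref{thm:lp} applies.
\end{proof}

\begin{remark}
Linear constraints on $\beta$ may be appended to \eqref{eq:lp}. This gives the
decision procedure of \cite[Lemma 4.6]{CRAH}. In particular, the last loop of
\cite[Algorithm 2]{CRAH}, which tries the equations $r_i^\beta=r_j^\beta$ one by
one, can still be run if a minimizer in a minimal face of the arrangement is
preferred.
\end{remark}

\subsection{An illustration}

Let $\alpha=(-1,0,2)$ and $r=(1,3,4)$. The lines are $\ell_1(t)=-t$,
$\ell_2(t)=-1$ and $\ell_3(t)=2t-7$, with meeting points at $t=1$ and $t=3$.
Thus $v=(0,1,7)$. The heights of the upper envelope at $1,3,4$ are
$u=(-1,-1,1)$. These six numbers sum to $7=(-1)\cdot1+0\cdot3+2\cdot4$.

\subsection{Comparison with earlier proofs}\label{sec:compare}

\paragraph*{Separation.}
The proof in \cite{CRAH} runs the ellipsoid method with oracles on $n!$
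inequalities. It then needs bitsize bounds, bisection, Diophantine approximation
and a search for a face. The equivalence of separation and optimization
\cite{GLS} would shorten the text, but it contains the same kind of work. Here
all of this is replaced by one call to any polynomial LP algorithm.

\paragraph*{Assignment duality.}
The main theorem also follows from older work on ordered medians and ordered
weighted averages, and these are the simplest routes known to us. The
formulation \eqref{eq:id} is due to Blanco, Puerto and El Haj Ben Ali
\cite[proof of Theorem 1]{BPE} and to Chassein and Goerigk \cite{CG}. Its usual
derivation takes three theorems. The rearrangement inequality turns the sorted
sum into an assignment problem, total unimodularity removes the integrality
constraints, and strong LP duality gives \eqref{eq:id}. A local version, proved
with Birkhoff's theorem and Farkas' lemma, is the optimality test in
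\cite{Walks}. Lemma~\ref{lem:lines} uses none of these results. The
rearrangement inequality even follows from it, by adding the constraints
$(\pi(j),j)$ at an optimal point.

\paragraph*{Sums of largest entries.}
The route of Ogryczak and \'Sliwi\'nski \cite{OS} can also be made elementary. In
our notation, it splits $F$ by summation by parts into the sums of the $k$
largest residuals, represents each of these by its own minimization problem, and
assembles a program with about $n^2$ auxiliary variables. The proof above needs
no decomposition or summation identity, and has $2n$ auxiliary variables.

\paragraph*{What is claimed.}
Neither the program nor its optimal point is new. Our $(u,v)$ is a dual solution
associated with the northwest-corner rule for transportation problems with Monge
costs \cite{Hoffman}. Nickel, Puerto, Ramoser and Torrejon \cite{NPRT} derive
closed formulas for such solutions and apply them to ordered medians. Realizing
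monotone slopes by an upper envelope of lines is classical as well
\cite{Rockafellar}. The simplification lies in using this picture as the entire
proof: once the lines are specified by where they meet, no transportation
problem has to be introduced and no formula has to be verified. The gain is
large relative to \cite{CRAH} and more modest relative to the compact
formulations, whose derivations are already short.

\section{The general case (\textsf{GEN})}\label{sec:gen}

The task here is to list the cells. The algorithm RSIncEnu of \cite{CRAH} does
so with $O(n)$ small linear programs per cell, improving on the general method
of \cite{RC}. It moves between neighboring cells, and so has to deal with
coinciding hyperplanes, facet tests and ray shooting. We avoid all three by
inserting the observations one at a time. This is how Cover \cite{Cover} counted
linearly inducible orderings, and the recurrence in Lemma~\ref{lem:count} is
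his. A related backtracking method, which extends an ordering at its end,
appears in \cite{KMZ}.

\subsection{Inserting one observation}

For $\sigma\in\xS_k$ with $k\le n$, consider the open convex set
\[
O^\sigma:=\{\beta\in\RR^p\mid r^\beta_{\sigma(1)}<\dots<r^\beta_{\sigma(k)}\},
\]
and call $\sigma$ \emph{realizable} if $O^\sigma\ne\emptyset$. The rows of
$(X,y)$ are distinct, so for $i\neq j$ the set
$H_{ij}:=\{\beta\mid r_i^\beta=r_j^\beta\}$ is a hyperplane or empty. Hence
$\xC$ is exactly the set of realizable elements of $\xS_n$.

For $k<n$ and $0\le m\le k$, let $\sigma[m]\in\xS_{k+1}$ be the list $\sigma$
with $k+1$ inserted after its first $m$ entries. Put
$M(\sigma):=\{m\mid\sigma[m]\text{ is realizable}\}$.

\begin{lemma}\label{lem:insert}
Let $\sigma\in\xS_k$, $k<n$ and $b\in O^\sigma$. Let $m_0$ be the number of
$i\le k$ with $r_i^b<r_{k+1}^b$. Then $M(\sigma)$ is an interval of integers
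containing $m_0$. Moreover, $O^\sigma$ meets $H_{i,k+1}$ for at least
$|M(\sigma)|-1$ indices $i\le k$.
\end{lemma}

\begin{proof}
The nonzero affine functions $g_j(\beta):=r^\beta_{k+1}-r^\beta_{\sigma(j)}$
satisfy $g_1>\dots>g_k$ on $O^\sigma$. The set $O^{\sigma[m]}$ is the part of
$O^\sigma$ where the first $m$ of them are positive and the rest are negative.
If $g_j$ vanishes at a point of $O^\sigma$, then near that point it takes both
signs while the others keep theirs, so $j-1,j\in M(\sigma)$.

Either $b\in O^{\sigma[m_0]}$ or $g_{m_0+1}(b)=0$, and in both cases
$m_0\in M(\sigma)$. If $\min M(\sigma)<j\le\max M(\sigma)$, then $g_j$ takes both
signs on the convex set $O^\sigma$ and so vanishes somewhere in it. Thus
$H_{\sigma(j),k+1}$ meets $O^\sigma$, and $j\in M(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $|\xC|\le n^{2p}$.
\end{lemma}

\begin{proof}
Let $Q(k,p)$ be the largest number of strict orderings realized by $k$ affine
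functions on $\RR^p$. Then $Q(1,p)=Q(k,0)=1$. Take $k+1$ such functions with
$p\ge1$. We may assume that they are distinct, since otherwise they realize no
strict ordering. Lemma~\ref{lem:insert} applies to them, as it did not use
rationality. Restricting the first $k$ functions to $H_{i,k+1}$ shows that this
set meets at most $Q(k,p-1)$ of the sets $O^\sigma$, $\sigma\in\xS_k$. Summing
the last assertion of the lemma over the realizable $\sigma$ gives
\[
Q(k+1,p)\le Q(k,p)+k\,Q(k,p-1).
\]
Since $k^{2p}+k^{2p-1}\le(k+1)^{2p}$, induction on $k$ yields
$Q(k,p)\le k^{2p}$.
\end{proof}

\subsection{The enumeration algorithm}

To \emph{test} $\tau\in\xS_k$, solve the feasible and bounded linear program
\[
\max_{\beta,\,\delta}\ \big\{\delta\ \big|\ \delta\le1,\ \
r^\beta_{\tau(j)}+\delta\le r^\beta_{\tau(j+1)}\ \text{ for } 1\le j<k\big\}.
\]
Its value is positive exactly when $\tau$ is realizable, and then an optimal
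$\beta$ lies in $O^\tau$.

\begin{algorithm}[ht]
\caption{Enumeration by insertion, started with $\sigma=(1)$ and $b=0$}
\label{alg:insert}
\begin{algorithmic}[1]
\Function{Insert}{$\sigma,b$}\Comment{$\sigma\in\xS_k$, $b\in O^\sigma$}
\State \textbf{if} $k=n$ \textbf{then} output $\sigma$ and return
\State $m_0:=|\{i\le k\mid r_i^b<r_{k+1}^b\}|$
\For{each of the lists $(m_0,m_0+1,\dots,k)$ and $(m_0-1,m_0-2,\dots,0)$}
\For{$m$ in the list, in order}
\State test $\sigma[m]$; if it is not realizable, abandon this list
\State otherwise call \Call{Insert}{$\sigma[m],b'$} with the point $b'$ found by the test
\EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

As in \cite{CRAH}, $\lp(n,p)$ denotes the time or space needed for a linear
program with $O(n)$ constraints, $O(p)$ variables and bitsize of the order of
that of $(X,y)$. Other work is counted in arithmetic operations and stored
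numbers.

\begin{theorem}\label{thm:gen}\hfill
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:insert} lists $\xC$ without repetition.
\item[(b)] It needs time $O(n\,|\xC|\,\lp(n,p))$ and space $O(\lp(n,p)+n^2)$.
\item[(c)] For fixed $p$, minimization in \textsf{GEN} takes polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (a).} Deleting the entry $k+1$ from a realizable element of
$\xS_{k+1}$ leaves a realizable element of $\xS_k$. So the realizable
permutations form a tree with root $(1)$ and last level $\xC$. By
Lemma~\ref{lem:insert}, the two scans find all children of $\sigma$. The
algorithm is thus a depth-first traversal of this tree.

\emph{Part (b).} A node before the last level has $c\ge1$ children and makes at
most $c+2\le3c$ tests. Since every such node has a child, no level has more than
$|\xC|$ nodes. Hence there are at most $3(n-1)|\xC|$ tests. The remaining work is
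$O(np)$ operations per test, which $\lp(n,p)$ absorbs. At most $n$ calls are
active at once. Each stores a permutation and $O(1)$ counters, because $b$ can be
discarded once $m_0$ is known.

\emph{Part (c).} For each $\pi$ listed, minimize $\sum_i a_i^\pi r_i^\beta$ over
$C^\pi$ by linear programming. By \eqref{eq:gen}, if one of these programs is
unbounded, so is $F$. Otherwise the best of their optimal solutions minimizes
$F$. Every program is built directly from the data and the oracle's answers, so
all bitsizes stay polynomial. Part (b), Lemma~\ref{lem:count} and
Theorem~\ref{thm:lp} now give the time bound.
\end{proof}

\section{Concluding remarks and challenges}

Both proofs come down to tracking the sign of a difference of two affine
functions: consecutive lines for \textsf{CCC}, and a new residual against an old
one for \textsf{GEN}.

The paper \cite{CRAH} ends by asking for an interior point method for
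\textsf{CCC}. Any polynomial interior point method applied to \eqref{eq:lp}, or
to the program of \cite{OS}, is one. For large samples the $n^2$ constraints are
costly, although only $n$ of them are needed for the lower bound in
Lemma~\ref{lem:lines} once the order of the residuals is known. It would be
useful to have a method that exploits this and keeps a polynomial guarantee.

\end{document}
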